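\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof for the Fully First-Order Optimization Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training through an optimization layer requires the gradient of a loss through the solution of a convex program. Zhao, Mo, Ho, Amos and Wang showed that, once the active constraints are known, a finite difference gives this hypergradient to accuracy $\epsilon$ with $\oo(\log(1/\epsilon))$ first-order calls. Their proof analyzes the sensitivity of a surrogate problem, of its perturbation and, for nonlinear constraints, of an inexact copy of the surrogate. We give a shorter proof that differentiates none of these problems. One identity expresses the finite difference at any primal-dual pair through the optimality residuals of that pair, up to a quadratic remainder. The error bound follows by substituting the pair that the algorithm computed. This handles nonlinear constraints and inexact solves together, and it needs no oracle for the dual solution.
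\end{abstract}

\section{Introduction}

An optimization layer maps its input to the solution of a convex program, and a model containing such a layer is trained by differentiating that solution \citep{ak17,aab19}. The usual backward pass solves a linear system built from the Karush--Kuhn--Tucker (KKT) conditions, which requires Hessians. \citet{zhao26} replace it with a first-order procedure. They freeze the multipliers, linearize the active constraints, and perturb the resulting \emph{ghost problem} by a small multiple of the loss. Their main theorem (Theorem~4.6 there) says that a finite difference then yields an $\epsilon$-accurate hypergradient in $\oo(\log(1/\epsilon))$ gradient evaluations.

Their proof follows the construction. It shows that the ghost solution has the same derivative as the true solution. It then differentiates the perturbed solution with respect to the perturbation size and matches the two derivatives through the inverse KKT matrix. With nonlinear constraints, an inexact forward solve changes the ghost problem itself, so further lemmas are needed on the stability of its solution and its Jacobian.

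In this paper we work with residuals instead of solution maps. We differentiate the KKT conditions of the original problem once and apply the transposed equations to an arbitrary primal-dual displacement. Every pair with the right residuals then gives the right finite difference, whichever problem produced it. The ghost problem serves only to find such a pair.

The paper makes three contributions.
\begin{itemize}
\item We prove the theorem of \citet{zhao26}, for the same algorithm, from one residual identity (Lemma~\ref{lem:id}). The proof occupies Appendices~\ref{app:id} and~\ref{app:main}, includes the convergence of the inner solver, and cites no result. Table~\ref{tab} lists the steps it removes.
\item The same proof covers general convex constraints without their primal-dual oracle, and it applies wherever the solution is differentiable. Their Goldstein stationarity rates follow.
\item We make explicit two regularity conditions that their proof uses but their statement leaves out, and we show that neither can simply be dropped.
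\end{itemize}

\begin{table}[htbp]
\centering\small
\caption{Steps of the original proof, numbered as in the ICML version of \citet{zhao26}.}
\label{tab}
\begin{tabular}{lll}
\toprule
Step & Original proof & This paper\\
\midrule
Ghost and true hypergradients agree & Theorem B.1 & not needed\\
Derivative of the perturbed solution & Lemma C.1 & not needed\\
Projector formula for the Jacobian & Lemma A.1 & not needed\\
Stability of the ghost solution & Lemmas D.2, D.3 & not needed\\
Perturbation of projectors and pseudoinverses & Lemma D.4 & not needed\\
Finite-difference and solver errors & Lemma C.1, Theorem C.2 & substitution in Lemma~\ref{lem:id}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\paragraph{Differentiation by Perturbation}
Differentiating the KKT conditions is classical \citep{f76}. Recovering a hypergradient from a second, perturbed solve goes back at least to \citet{d10} and to equilibrium propagation \citep{sb17}, whose error under inexact solves is reviewed by \citet{zs22}. \citet{kpw24} obtain logarithmic cost for linear equality constraints by differentiating the KKT system in both the parameter and the perturbation size. \citet{zhao26} reduce inequality constraints to that case and invoke Lemmas~3.2 and~A.7 of that paper. \citet{ho26} extend the approach to games, again through inverse Jacobians.

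\paragraph{Residual Estimates}
The closest argument to ours is the estimate behind Lemma~3.1 of \citet{kkw23}, which corrects the $x$-gradient of a penalty function by a Jacobian multiple of its $y$-gradient. Without constraints, Lemma~\ref{lem:id} is essentially that estimate. The same quadratic cancellation underlies the super-efficiency results of \citet{apm20}, and \citet{chen26} control gradient errors by the residual of a linear adjoint system. What we add is the constrained form, with a free multiplier and a feasibility residual, and the observation that it makes the sensitivity analysis of the ghost problem unnecessary.

\paragraph{Inner and Outer Algorithms}
Our inner solver is the constrained descent step of \citet{zl22} without acceleration. The outer method in Corollary~\ref{cor} is the online-to-nonconvex conversion of \citet{cmo23}, which \citet{kpw24} adapted to inexact gradients. Neither method is new, and we include short analyses of both to keep the paper self-contained.

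\section{Problem Statement}

For $x\in\R^m$, the layer and the training objective are
\begin{equation}\label{P0}
y^*(x)=\argmin_{y\in\R^d}\{g(x,y): h(x,y)\le 0,\ e(x,y)=0\},
\qquad F(x)=f(x,y^*(x)). \tag{P0}
\end{equation}
The program is feasible, each $h_i$ is convex in $y$, and $e$ is affine in $y$. At a point where the Jacobian $J=dy^*(x)/dx$ exists, we want to approximate the hypergradient
\begin{equation}\label{eq:hyper}
\nabla F(x)=\nabla_x f(x,y^*)+J^\top\nabla_y f(x,y^*).
\end{equation}
One oracle call returns the values and gradients of $f,g,h,e$ at one point. We count only oracle calls. Linear algebra on the returned data, including projection onto an explicitly given polyhedron, uses none. Norms are Euclidean or operator norms, and $\nabla$ without a subscript acts on $(x,y)$.

\section{Residual Analysis of the Active-Set Oracle}

\subsection{Assumptions and Notation}

\begin{definition}[\citealp{g77}]
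For Lipschitz $F$, let $\partial_\rho F(x)$ be the convex hull of the Clarke subgradients of $F$ at points within distance $\rho$ of $x$. The point $x$ is \emph{$(\rho,\epsilon)$-stationary} if $\operatorname{dist}(0,\partial_\rho F(x))\le\epsilon$.
\end{definition}

Let $\I_0(x)$ index the inequalities that are tight at $y^*(x)$. Let $\I_+(x)\subseteq\I_0(x)$ index those with a positive multiplier.

\begin{assumption}\label{a1}
The loss $f$ is $L_f$-Lipschitz and $C_f$-smooth. The objective $g$ is $C_g$-smooth, and it is $\mu_g$-strongly convex in $y$. For every $x$, the $y$-Jacobian of $(e,h_{\I_0(x)})$ at $(x,y^*(x))$ has full row rank (LICQ).
\end{assumption}

\begin{assumption}[Active set]\label{a2}
At the query point $x$ we are given a set $\I$ with $\I_+(x)\subseteq\I\subseteq\I_0(x)$.
\end{assumption}

\begin{assumption}[Second derivatives]\label{a3}
The functions $g,h,e$ are $C^2$, and $\nabla^2g$ is $S_g$-Lipschitz in $y$. The gradient and the Hessian of each component of $(h,e)$ are Lipschitz in $y$, with constants $C_h$ and $S_h$.
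\end{assumption}

\begin{remark}\label{rem}
Theorem~4.6 of \citet{zhao26} lists only Assumptions~\ref{a1} and~\ref{a2}, with $\I=\I_+$. Its proof uses two more conditions.
\begin{itemize}
\item It uses $S_g$ through Lemma~3.2 of \citet{kpw24}, whose constant contains $S_g$. The rest of Assumption~\ref{a3} holds with $C_h=S_h=0$ for linear constraints, and is part of their Assumption~D.1 for nonlinear ones.
\item It uses the existence of $J$. Their reduction assumes a locally constant active set, which implies that $J$ exists (Lemma~\ref{lem:reg}).
\end{itemize}
Appendix~\ref{app:nec} shows that the statement fails if either condition is omitted.
\end{remark}

Fix the query point $x$ and drop it from the arguments. Stack the selected constraints as $c=(e,h_\I)$, and let $\lambda^*$ be their multipliers at $x$, held constant. Put
\[
\ell=g+\langle\lambda^*,c\rangle,\qquad A=\nabla_xc(y^*),\qquad B=\nabla_yc(y^*).
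\]
Then $\ell$ is $\mu_g$-strongly convex in $y$, and $\nabla_y\ell(y^*)=0$. Its gradient and Hessian are Lipschitz in $y$ with constants $C=C_g+C_h\|\lambda^*\|_1$ and $S=S_g+S_h\|\lambda^*\|_1$.

Constants, including those in $\oo(\cdot)$, depend only on $L_f,C_f,\mu_g,C_h$, the number of constraints, and upper bounds on
\begin{equation}\label{eq:const}
C,\qquad S,\qquad \|[A\ \ B]\|,\qquad \|B^\dagger\|.
\end{equation}
The algorithm may use these bounds to set its parameters. No constant depends on the smallest slack or the smallest positive multiplier.

\subsection{Active-Set Residual Identity}\label{sec:id}

For any point $z\in\R^d$ and any multiplier vector $p$, define
\begin{equation}\label{eq:res}
r_x=\nabla_x\ell(z)-\nabla_x\ell(y^*)+A^\top p,\qquad
r_y=\nabla_y\ell(z)+B^\top p,\qquad
r_\lambda=B(z-y^*).
\end{equation}
Here $r_x$ is the numerator of the finite difference, while $r_y$ and $r_\lambda$ are the residuals of stationarity and of linearized feasibility.

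\begin{lemma}[Residual identity]\label{lem:id}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $y^*$ be differentiable at $x$. There is a matrix $M$ such that, for all $(z,p)$,
\begin{equation}\label{eq:id}
\big\|r_x+J^\top r_y+M^\top r_\lambda\big\|\le\tfrac S2\,(1+\|J\|)\,\|z-y^*\|^2 .
\end{equation}
Moreover, $\|J\|$ and $\|M\|$ are $\oo(1)$.
\end{lemma}

The matrix $M$ is the Jacobian of the multipliers. The linear part of the expression in \eqref{eq:id} is the transpose of the differentiated KKT conditions, so it vanishes and leaves a Taylor remainder. Appendix~\ref{app:id} gives the proof.

\subsection{Finite-Difference Error and Oracle Complexity}\label{sec:main}

Algorithm~\ref{alg} is Algorithm~1 of \citet{zhao26}, written at the query point and with the solver tolerances made explicit. When the first solve is exact, $\hat\ell=\ell$ is their ghost objective and \eqref{P1} is their perturbed ghost problem.

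\begin{algorithm}[htbp]
\caption{The oracle of \citet{zhao26} with inexact solves}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} query point $x$, set $\I$, perturbation size $\delta$.
\State Find $(\hat y,\hat\lambda)$ within $\delta^2$ of $(y^*,\lambda^*)$. Set $\hat\ell=g+\langle\hat\lambda,c\rangle$, $\hat A=\nabla_xc(\hat y)$, $\hat B=\nabla_yc(\hat y)$.
\State Find $(z,p)$ within $\delta^2$ of the primal-dual solution $(y_\delta,\lambda_\delta)$ of
\begin{equation}\label{P1}
\min_y\ \phi(y):=\hat\ell(y)+\delta f(y)\quad\text{s.t.}\quad \hat B(y-\hat y)=0. \tag{P1}
\end{equation}
\State Set $v=\big(\nabla_x\hat\ell(z)-\nabla_x\hat\ell(\hat y)+\hat A^\top p\big)/\delta$.
\State \textbf{Output:} $\tilde\nabla F(x)=\nabla_xf(\hat y)+v$.
\end{algorithmic}
\end{algorithm}

Suppose first that both solves are exact. Then
\[
r_x=\delta v,\qquad r_y=-\delta\nabla_yf(z),\qquad r_\lambda=0.
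\]
Pairing $r_y$ with $z-y^*$ and using strong convexity gives $\|z-y^*\|\le\delta L_f/\mu_g$. Dividing \eqref{eq:id} by $\delta$ therefore gives
\[
\|v-J^\top\nabla_yf(y^*)\|\le\Big(\frac{C_fL_f}{\mu_g}\|J\|+\frac{SL_f^2}{2\mu_g^2}(1+\|J\|)\Big)\delta .
\]
This is the whole error analysis in the exact case. Inexact solves add only $\oo(\delta^2)$ to each of the three residual equations.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $y^*$ be differentiable at $x$. There are constants $\delta_0\in(0,\frac12]$ and $K>0$ such that the following hold for $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] With any solvers, Algorithm~\ref{alg} satisfies $\|\tilde\nabla F(x)-\nabla F(x)\|\le K\delta$.
\item[(b)] From a starting point within distance $R$ of $y^*$, Algorithm~\ref{alg} can be run with $\oo(\log((1+R)/\delta))$ oracle calls.
\end{enumerate}
In particular, $\delta=\min\{\delta_0,\epsilon/K\}$ gives an $\epsilon$-accurate hypergradient in $\oo(\log(1/\epsilon))$ calls as $\epsilon\to0$.
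\end{theorem}

The proof is in Appendix~\ref{app:main}. For nonlinear constraints, \citet{zhao26} assume an oracle that returns approximate primal and dual solutions, and they count calls to it. Part~(b) computes both solutions from gradients and the active set.

The theorem also yields their stationarity rates (Corollaries~4.7 and~D.5 there). We write $\rho$ for the Goldstein radius, since $\delta$ is the perturbation size.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold at every $x$, let $F$ be bounded below, and let the quantities in \eqref{eq:const} be bounded uniformly in $x$. For $\rho,\epsilon\in(0,1]$, a randomized method finds $x^{\rm out}$ with $\E\operatorname{dist}(0,\partial_\rho F(x^{\rm out}))\le\epsilon$ in $\tilde\oo(\rho^{-1}\epsilon^{-3})$ oracle calls. The hidden constant also depends on the initialization.
\end{corollary}

The uniform bounds are automatic for constraints that are affine in $(x,y)$, because then $C=C_g$, $S=S_g$, and only finitely many pairs $(A,B)$ occur. For general convex inequalities they follow from items~2 and~3 of Assumption~D.1 in \citet{zhao26}. Appendix~\ref{app:cor} proves the corollary.

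\section{Conclusion}

The guarantee for the fully first-order layer follows from the differentiated KKT conditions of the original problem and one Taylor expansion. Since the resulting identity holds at every primal-dual pair, linearization error and solver error need no separate sensitivity analysis. As in the original theorem, the active set is assumed to be known, and we do not address the cost of finding it.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:id}}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $c_0=(e,h_{\I_0(x)})$. For $x'$ near $x$, all other constraints remain slack. By LICQ, the multipliers of $c_0$ are then $-((\nabla_yc_0)^\dagger)^\top\nabla_yg$ evaluated at $(x',y^*(x'))$, so they are differentiable at $x$. Let $M$ be the Jacobian of those that belong to $c$.

The remaining multipliers are nonnegative and vanish at $x$, so their derivatives vanish there. Likewise, each component of $c(x',y^*(x'))$ is nonpositive and vanishes at $x$, so its derivative vanishes there. Differentiating the stationarity condition and $c(x',y^*(x'))$ at $x$ thus gives
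\begin{equation}\label{eq:kkt}
\ell_{yx}+\ell_{yy}J+B^\top M=0,\qquad A+BJ=0,
\end{equation}
where subscripts denote second derivatives at $(x,y^*)$.

Put $u=z-y^*$. Since $\nabla_y\ell(y^*)=0$, Taylor's theorem gives
\[
r_x=\ell_{xy}u+A^\top p+\tau_x,\qquad r_y=\ell_{yy}u+B^\top p+\tau_y,\qquad \|\tau_x\|,\|\tau_y\|\le\tfrac S2\|u\|^2 .
\]
Hence, by symmetry of the Hessian,
\[
r_x+J^\top r_y+M^\top r_\lambda
=(\ell_{yx}+\ell_{yy}J+B^\top M)^\top u+(A+BJ)^\top p+\tau_x+J^\top\tau_y .
\]
The first two terms vanish by \eqref{eq:kkt}, which proves \eqref{eq:id}.

To bound $J$, take a unit vector $\xi$ and put $a=B^\dagger A\xi$ and $w=J\xi+a$. By \eqref{eq:kkt}, $Bw=0$ and
\[
\mu_g\|w\|^2\le w^\top\ell_{yy}w=w^\top(\ell_{yy}a-\ell_{yx}\xi)\le C(\|a\|+1)\|w\|.
\]
So $J=\oo(1)$, and then $M=-(B^\dagger)^\top(\ell_{yx}+\ell_{yy}J)=\oo(1)$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

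\begin{proof}[Proof of Theorem~\ref{thm}(a)]
The gradient $\nabla c$ is $\oo(1)$-Lipschitz in $y$, and it is $\oo(1)$ on the unit ball around $y^*$. The accuracy of $(\hat y,\hat\lambda)$ therefore gives
\begin{equation}\label{eq:hats}
[\hat A\ \ \hat B]=[A\ \ B]+\oo(\delta^2),\qquad
\nabla\hat\ell=\nabla\ell+\oo(\delta^2)\ \text{ on that ball}.
\end{equation}
Also, $\phi-\ell=\langle\hat\lambda-\lambda^*,c\rangle+\delta f$ is $\oo(\delta)$-smooth in $y$. For small $\delta_0$, it follows that $\phi$ is $\frac{\mu_g}{2}$-strongly convex and $2C$-smooth in $y$, and that $\hat B$ has full row rank with $\|\hat B^\dagger\|\le2\|B^\dagger\|$. So \eqref{P1} has a unique primal-dual solution, and
\begin{equation}\label{eq:pert}
\nabla_y\phi(y_\delta)+\hat B^\top\lambda_\delta=0,\qquad \hat B(y_\delta-\hat y)=0.
\end{equation}

By \eqref{eq:pert}, $\nabla_y\phi(y_\delta)$ is orthogonal to $y_\delta-\hat y$. Strong convexity then gives $\frac{\mu_g}2\|y_\delta-\hat y\|\le\|\nabla_y\phi(\hat y)\|$, which is $\oo(\delta)$ because $\nabla_y\ell(y^*)=0$. Hence $\nabla_y\phi(y_\delta)$ and $\lambda_\delta$ are $\oo(\delta)$, and so are $z-y^*$ and $p$.

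Now replace $(y_\delta,\lambda_\delta)$ by $(z,p)$, and $(\hat y,\hat\ell,\hat A,\hat B)$ by $(y^*,\ell,A,B)$, in \eqref{eq:pert} and in the definition of $\delta v$. By \eqref{eq:hats} and the solver tolerances, each replacement costs $\oo(\delta^2)$. So does replacing $\delta\nabla_yf(z)$ by $\delta\nabla_yf(y^*)$. The residuals \eqref{eq:res} of $(z,p)$ are therefore
\[
r_x=\delta v+\oo(\delta^2),\qquad
r_y=-\delta\nabla_yf(y^*)+\oo(\delta^2),\qquad
r_\lambda=\oo(\delta^2).
\]
Lemma~\ref{lem:id} gives $\delta v-\delta J^\top\nabla_yf(y^*)=\oo(\delta^2)$. Divide by $\delta$, add $\nabla_xf(\hat y)-\nabla_xf(y^*)=\oo(\delta^2)$, and compare with \eqref{eq:hyper}.
\end{proof}

Both solves can be done by the same iteration.

\begin{lemma}[Constrained descent]\label{lem:gd}
Consider $\min\{\psi(y):h(y)\le0,\ e(y)=0\}$, where $\psi$ is $\mu$-strongly convex, $h$ is convex, both are differentiable, and $e$ is affine. Let $y^\circ$ be a KKT point, and suppose that the Lagrangian $L$, with the multipliers of $y^\circ$ held fixed, is $\beta$-smooth. For any $y$, let $y^+$ be the projection of $y-\nabla\psi(y)/\beta$ onto
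\[
P=\{w: h(y)+\nabla h(y)(w-y)\le0,\ e(w)=0\}.
\]
Then $\|y^+-y^\circ\|^2\le(1-\mu/\beta)\|y-y^\circ\|^2$.
\end{lemma}

\begin{proof}
By convexity, $y^\circ\in P$. The point $y^+$ minimizes $Q(w)=\psi(y)+\langle\nabla\psi(y),w-y\rangle+\frac\beta2\|w-y\|^2$ over $P$. Smoothness of $L$ at $y$ gives $L\le Q$ on $P$, since the linearized constraints contribute a nonpositive term there. As $y^\circ$ minimizes $L$,
\begin{align*}
\psi(y^\circ)=L(y^\circ)\le L(y^+)\le Q(y^+)
&\le Q(y^\circ)-\tfrac\beta2\|y^+-y^\circ\|^2\\
&\le\psi(y^\circ)+\tfrac{\beta-\mu}2\|y-y^\circ\|^2-\tfrac\beta2\|y^+-y^\circ\|^2 .
\end{align*}
The last two inequalities are the strong convexity of $Q$ and of $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Apply Lemma~\ref{lem:gd} to \eqref{P0} with $(\mu,\beta)=(\mu_g,C)$, and to \eqref{P1}, started at $\hat y$, with $(\mu,\beta)=(\mu_g/2,2C)$. Each step uses one oracle call, and the initial distances are at most $R$ and $\oo(\delta)$. After each run, recover the multipliers by least squares:
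\[
\hat\lambda=-(\hat B^\dagger)^\top\nabla_yg(\hat y),\qquad p=-(\hat B^\dagger)^\top\nabla_y\phi(z).
\]
Since $(\hat B^\dagger)^\top\hat B^\top$ is the identity,
\[
\hat\lambda-\lambda^*=-(\hat B^\dagger)^\top\big(\nabla_y\ell(\hat y)-\nabla_y\ell(y^*)\big),\qquad
p-\lambda_\delta=-(\hat B^\dagger)^\top\big(\nabla_y\phi(z)-\nabla_y\phi(y_\delta)\big).
\]
Each dual error is thus at most $4C\|B^\dagger\|$ times the corresponding primal error. Primal accuracy $\delta^2/(1+4C\|B^\dagger\|)$ suffices, and it is reached in $\oo(\log((1+R)/\delta))$ steps.
\end{proof}

\begin{remark}
The proof uses only two facts about the function $f$ in \eqref{P1}: its $y$-gradient is $C_f$-Lipschitz, and it equals $\nabla_yf(\hat y)$ at $\hat y$. Theorem~\ref{thm} therefore also holds for the solver-agnostic variant of \citet{zhao26}, which perturbs by $\delta\langle\nabla_yf(\hat y),y\rangle$.
\end{remark}

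\section{Proofs for Differentiability and Goldstein Stationarity}\label{app:cor}

The next lemma is classical and is not used in the proof of Theorem~\ref{thm}. It shows that the theorem applies at every point considered by \citet{zhao26}, and at almost every point overall. Its second assertion uses the fact that a continuous selection of finitely many $C^1$ maps is locally Lipschitz \citep[Section~4.1]{s12}.

\begin{lemma}\label{lem:reg}
Let Assumptions~\ref{a1} and~\ref{a3} hold. If $\I_+$ or $\I_0$ is constant near $x$, then $y^*$ is $C^1$ near $x$. In all cases, $y^*$ is locally Lipschitz.
\end{lemma}

\begin{proof}
By LICQ and the implicit function theorem, there are points $w(x')$ that solve $(e,h_{\I_0(x)})(x',w(x'))=0$ and tend to $y^*(x)$ as $x'\to x$. They are feasible for $x'$ near $x$, so $g(x',y^*(x'))\le g(x',w(x'))$. Strong convexity keeps $y^*(x')$ bounded, and every limit point is feasible and optimal at $x$. Thus $y^*$ is continuous. The multipliers are also continuous, by the formula at the start of Appendix~\ref{app:id}. Hence, for $x'$ near $x$,
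\[
\I_+(x)\subseteq\I_+(x')\subseteq\I_0(x')\subseteq\I_0(x).
\]

For each $\I$ between $\I_+(x)$ and $\I_0(x)$, consider the system $\nabla_yg+\nabla_yc^\top\lambda=0$, $c=0$. Its Jacobian in $(y,\lambda)$ is nonsingular at $(x,y^*,\lambda^*)$, because $\ell_{yy}\succ0$ and $B$ has full row rank. It therefore has a locally unique $C^1$ branch of solutions. By continuity, $y^*(x')$ lies on the branch for $\I_+(x')$ and on the branch for $\I_0(x')$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Lemma~\ref{lem:reg} and Rademacher's theorem, $J$ exists almost everywhere. It is uniformly bounded by Lemma~\ref{lem:id}, so $y^*$ and $F$ are Lipschitz. Let $G-1$ be a Lipschitz constant of $F$. Let $\bar F(x)=\E F(x+w)$, with $w$ uniform in the ball of radius $\rho/2$. Set
\[
T=\lceil16G^2/\epsilon^2\rceil,\qquad D=\rho/(2T),\qquad \eta=D/(G\sqrt T).
\]

A \emph{block} starts from a point $x_0$ with $\Delta_1=0$. For $t=1,\dots,T$, it independently draws $s_t$ uniform in $[0,1]$ and a copy $w_t$ of $w$, and sets
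\[
q_t=x_{t-1}+s_t\Delta_t+w_t,\qquad x_t=x_{t-1}+\Delta_t,\qquad
\Delta_{t+1}=\Pi\big(\Delta_t-\eta\tilde\nabla F(q_t)\big).
\]
Here $\Pi$ projects onto the ball of radius $D$, and the oracle is run with accuracy $\epsilon/4$. Since $q_t$ has a density, Theorem~\ref{thm} applies almost surely. Every $q_t$ is within $\rho$ of $x_0$, so $\gamma=\frac1T\sum_t\nabla F(q_t)$ lies in $\partial_\rho F(x_0)$.

For $\|u\|\le D$, we have
\[
\|\Delta_{t+1}-u\|^2\le\|\Delta_t-u\|^2-2\eta\langle\tilde\nabla F(q_t),\Delta_t-u\rangle+\eta^2G^2 .
\]
Summing over $t$ and accounting for the oracle error gives
\[
\sum_t\langle\nabla F(q_t),\Delta_t-u\rangle\le DG\sqrt T+\tfrac12DT\epsilon\le\tfrac34DT\epsilon .
\]
Integration along the segment gives $\E\langle\nabla F(q_t),\Delta_t\rangle=\E[\bar F(x_t)-\bar F(x_{t-1})]$. Choosing $u$ with $\langle\gamma,u\rangle=-D\|\gamma\|$, we obtain
\[
\E\|\gamma\|\le\tfrac34\epsilon+\tfrac2\rho\,\E[\bar F(x_0)-\bar F(x_T)].
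\]

Starting from $x^{\rm in}$, run $N=\lceil8(F(x^{\rm in})-\inf F+G)/(\rho\epsilon)\rceil$ consecutive blocks, and output the starting point of a uniformly random block. The last term telescopes, and $\bar F(x^{\rm in})\le F(x^{\rm in})+G$, so the average of $\E\|\gamma\|$ over the blocks is at most $\epsilon$.

There are $NT=\oo(\rho^{-1}\epsilon^{-3})$ queries, all within $N\rho=\oo(1/\epsilon)$ of $x^{\rm in}$. Since $y^*$ is Lipschitz, starting every forward solve from one fixed point gives $R=\oo(1/\epsilon)$. Each query then costs $\oo(\log(2/\epsilon))$ calls.
\end{proof}

\section{Discussion of the Regularity Requirements}\label{app:nec}

\paragraph{Control of the Hessian}
Take scalar variables, no constraints, $f=y$, and $g=\psi(y)-xy$ with $\psi'(0)=0$. Then $F'(0)=1/\psi''(0)$. Fix a smooth function $b$ supported in $(-1,1)$, with $b(0)=b'(0)=0$, $b''(0)>0$ and $|b''|\le\frac12$.

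Run any deterministic first-order method on $\psi(y)=y^2/2$. It makes finitely many queries, so for some $r>0$ none of them has $0<|y|<r$. It therefore receives the same answers on $\psi(y)=y^2/2+r^2b(y/r)$. Both instances satisfy Assumption~\ref{a1} with $\mu_g=\frac12$ and $C_g=3$, and Assumption~\ref{a2} is vacuous. Their hypergradients at $0$ are $1$ and $1/(1+b''(0))$. Under these two assumptions alone, no such method can guarantee arbitrary accuracy at any finite cost.

H\"older continuity of the Hessians is enough, however, because $S$ enters only through the Taylor remainder in Appendix~\ref{app:id}. With exponent $\alpha\in(0,1]$, the error in Theorem~\ref{thm} becomes $\oo(\delta^\alpha)$ and the cost is still $\oo(\log(1/\epsilon))$.

\paragraph{Differentiability of the solution}
It is not enough that $F$ be differentiable. Take $g=\frac12(y_1-x)^2+\frac12(y_2+x)^2$, the constraints $y\ge0$, and $f=y_1-y_2$. Then $y^*(x)=(\max\{x,0\},\max\{-x,0\})$ and $F(x)=x$. At $x=0$, Algorithm~\ref{alg} with exact solves returns $2$ for $\I=\I_+=\emptyset$ and $0$ for $\I=\I_0=\{1,2\}$. This holds for every $\delta$, although $F'(0)=1$.

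\end{document}
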